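# Barriers to Counterfactual Credit Attribution with Private Routing and White-Box Access

Claude

*Autonomous unpublished manuscript*

## Abstract

*Counterfactual credit attribution (CCA)* asks a model to name the documents it relies on, and to be stable under deletion of any other document. Cohen and Zhang (2026) showed that CCA does not compose autoregressively and that black-box retrofitting of pure CCA is infeasible. Both of their examples have one document and can be repaired by always crediting it.

We show that with $n$ documents, both barriers persist until nearly $n$ documents are credited. This holds for $(\varepsilon,\delta)$-CCA with total variation error $\eta$ in the generated text, for all constants with $\delta+\eta<1$. Outside that range no credit is ever needed.

First, we give a two-token model whose first token is differentially private, with an arbitrarily small constant parameter, and whose second token is $(0,0)$-CCA with $\operatorname{polylog} n$ credits. Every crediting rule for this model needs $n/\operatorname{polylog} n$ credits. Second, we consider deterministic models that can be made $(0,0)$-CCA with $n^\gamma$ credits. Retrofitting them with $n^{1-\gamma}$ credits takes $2^{n^{\Omega(\gamma)}}$ queries, and is NP-hard even given the model's code. All three bounds come from a theorem showing that the obligation to give credit propagates backward along long sequences of deletions.

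## 1 Introduction

A list of sources is useful only if it is short. A model that cites its whole database has left nothing out, but its user still does not know whom to acknowledge or pay.

The list should also be stable. If deleting an uncited document would change who gets cited, then that document played a role.

We show that these two demands conflict, even in models built from well-behaved parts.

**Counterfactual Credit Attribution (CCA).** Livni, Moran, Nissim, and Pabbaraju (2024) study algorithms that map a dataset $S$ to an output $y$ and a credit set $C\subseteq S$. Such an algorithm is $(\varepsilon,\delta)$-CCA if, for each $s\in S$, the law of $(y,C)$ given $s\notin C$ is close to its law on $S\setminus\{s\}$. Closeness is that of differential privacy (DP). We call the largest value of $\mathbb E|C|$ over all inputs the *cost* of the algorithm.

Cohen and Zhang (2026) brought CCA to autoregressive models and found two barriers. First, the union of the credit sets of a CCA next-token predictor need not make its rollout CCA. Second, adding near-optimal $(\varepsilon,0)$-CCA credit to an existing model, which they call *retrofitting*, can take exponentially many queries. They ask whether the second barrier disappears if $\delta>0$, if the text distribution may change, or if the model is not a black box.

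### 1.1 Our contributions

Fix constants $\varepsilon,\delta,\eta\ge0$ with $\delta+\eta<1$. Call a crediting model an *attributor* for a model $G$ if it is $(\varepsilon,\delta)$-CCA and its text is always within total variation distance $\eta$ of that of $G$. Over a universe of $n$ documents, crediting everything gives an attributor of cost $n$.

**Non-composition under every crediting rule.** The failure of the union rule leaves room for other rules. One could add a few credits, perturb the text, or accept worse parameters.

> *Q1: If each token can be attributed cheaply, can the rollout be attributed cheaply?*

It cannot, even when a private "router" token merely selects which perfectly attributed "expert" writes the next token.

**Theorem (4.1, informal).** *For every constant $\varepsilon_0>0$ there is a two-token model whose first token is $\varepsilon_0$-DP and whose second token is $(0,0)$-CCA with cost $O(\log^4 n)$, such that every attributor for the rollout has cost at least $n/\operatorname{polylog} n$.*

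This bound is information-theoretic, and it is within a polylogarithmic factor of crediting everything.

**Infeasibility of relaxed retrofitting.** Now suppose that a cheap attributor is promised to exist. We grant all three relaxations proposed by Cohen and Zhang at once. In place of optimality, we ask only that the cost stay within a generous budget.

> *Q2: If a cheap attributor exists, can a moderately cheap one be implemented efficiently?*

**Theorem (5.2 and 5.3, informal).** *Fix $0<\gamma<1/3$. Consider deterministic one-token models that can be made $(0,0)$-CCA at cost $n^\gamma$ without changing their output. Implementing an attributor of cost $n^{1-\gamma}$:*

1. *takes $2^{n^{\gamma/10}}$ queries with black-box access;*
2. *is impossible in randomized polynomial time given a circuit for the model, unless $\mathsf{NP}=\mathsf{RP}$.*

There is limited room for improvement. If $\delta+\eta\ge1$, every model has an attributor of cost zero. If the promised cost is $k$, then $(n+1)^{2k}$ queries suffice for cost $O(k^2\log n)$, and so does polynomial time if $\mathsf P=\mathsf{NP}$ (Theorem 5.6).

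Our setting differs from that of Cohen and Zhang in two ways. Their optimality criterion concerns one designated dataset, while our budget applies to every dataset. Any model that is optimal on all datasets, a criterion they suggest, meets our budget. Also, their composition example has $\varepsilon_0=0$, while ours needs $\varepsilon_0>0$.

**Backward propagation of credit.** In DP, a constraint on one dataset fades as documents are added or removed. When $\delta$ is near $1$, it is gone after two steps. Under CCA it can renew itself at every step.

Suppose that a document must be credited, and that its location is a hash of a block of other documents. Then the credit set nearly reveals the hash. An isoperimetric argument shows that this cannot be done privately, so documents in the block must be credited too. If the location of that block is a hash of an earlier block, the argument repeats. Theorem 3.3 repeats it $T$ times, forcing credit on a dataset $T$ deletions away from the one where the obligation began.

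### 1.2 Other related work

The closest work is that of Cohen and Zhang (2026). We use their framework and their device of hiding a string in the model. Our cheap attributors are stable compression schemes (Bousquet et al., 2020), which Livni et al. (2024) observed to be $(0,0)$-CCA.

Linder et al. (2025) study black-box wrappers for DP. For a function with finite range $\mathcal Y$, their wrappers inspect only subsets within $O(\varepsilon^{-1}\log|\mathcal Y|)$ deletions of the input. Theorem 5.2 rules out such locality for CCA under a budget.

Blanc et al. (2023) study finding small certificates, which is NP-hard but feasible with an NP oracle. When $\delta=\eta=0$, the credit sets of a deterministic model are certificates against deletion (Appendix B), so hardness is to be expected. For $\delta>0$ they need not be certificates.

Several of our tools are classical. Lemma 3.5 is a level-set argument, related to the failure of Property A for hypercubes (Nowak, 2007). The reduction in §5.4 prunes prefixes as in Fortune (1979) and Mahaney (1982). The upper bound adapts the elimination protocol of Yannakakis (1991), implemented in the spirit of Bshouty et al. (1996).

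## 2 Preliminaries

**Notation.** Datasets are subsets of a universe of $n$ documents. We write $P\approx_{\varepsilon,\delta}Q$ if every event $E$ satisfies $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$. Logarithms are binary unless written $\ln$.

**Models and rollouts.** A next-token predictor maps a dataset and a prompt to a random token. Its *rollout* appends sampled tokens to the prompt until the end symbol $\bot$ appears. The *final token* is the one before $\bot$. Our lower bounds concern the rollout from the empty prompt, which we omit from the notation.

**Credit.** A *crediting* model or predictor $\widetilde G$ returns a pair $(y,C)$ with $C\subseteq S$. Write $P_S$ for the law of this pair.

**Definition 2.1 (CCA; Livni et al., 2024).** $\widetilde G$ is *$(\varepsilon,\delta)$-CCA* if, for every prompt, dataset $S$, and $s\in S$ with $P_S(s\notin C)>0$,
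$$P_S(\,\cdot\mid s\notin C)\approx_{\varepsilon,\delta}P_{S\setminus\{s\}}.$$

In particular, a deterministic algorithm is $(0,0)$-CCA if deleting an uncredited document never changes $(y,C)$.

**Definition 2.2.** The *cost* of $\widetilde G$ is the supremum of $\mathbb E|C|$ over its inputs. It is an *$(\varepsilon,\delta,\eta)$-attributor* for $G$ if it is $(\varepsilon,\delta)$-CCA and, on every input, the law of $y$ is within total variation distance $\eta$ of the output law of $G$. A $(0,0,0)$-attributor is *perfect*.

The case $\eta=0$ is what Cohen and Zhang call a CCA augmentation.

If $\delta\le1\le\delta+\eta$, every model has an attributor of cost zero: run $G$ with probability $\delta$, and otherwise output a fixed string. From now on we fix $\varepsilon,\delta,\eta\ge0$ with $\delta+\eta<1$, and "attributor" refers to these parameters. We also fix a rational $\beta$ with
$$0<\beta\le\min\{1/8,\ (1-\delta-\eta)/3\}.$$
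Asymptotic notation hides dependence on $\varepsilon$ and $\beta$.

## 3 Backward Propagation of Credit

This section gives the construction behind all of our lower bounds. Proofs of its lemmas are deferred to Appendix A.

### 3.1 Construction

For positive integers $m$ and $T$, set
$$W=2^m,\qquad d=\lceil 2e^\varepsilon/\beta^3\rceil\, mT,\qquad L=\frac{W}{8d^2}.$$
Call $(m,T)$ *admissible* if $L\ge1$. The universe size $n$, promised cost $k$, and budget $K$ are
$$n=2(2d-1)TW,\qquad k=4dT,\qquad K=\beta L.$$
For admissible parameters we have $W\le n\le kW\le W^2$ and $8d^2\le k^2$. Hence
$$k=\Theta(T^2\log n),\qquad K\ge\beta n/k^3. \tag{3.1}$$

**Documents.** An *address* is an element of $\{0,1\}^m$. There is a *cell* $(t,u)$ for every *layer* $t\in[T]$ and address $u$. Each cell has two *halves*, numbered $0$ and $1$, each consisting of $2d-1$ documents. The *content* of a half in a dataset is the set of its documents that are present, viewed as a subset of $[2d-1]$.

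**The hash function.** Call a subset of $[2d-1]$ *upper* if it has size $d$ and *lower* if it has size $d-1$. An *edge* is a pair $(a,b)$ with $a$ upper, $b$ lower, and $b\subset a$. The edges form a $d$-regular bipartite subgraph of the hypercube. Two lower sets are *siblings* if some upper set contains both.

**Definition 3.1.** A map $h$ from lower sets to addresses is *dispersing* if, for every set $V$ of at most $L$ addresses, every sibling-connected subfamily of $h^{-1}(V)$ has fewer than $3W$ members.

**Lemma 3.2.** *A random map with uniform, $3W$-wise independent values is dispersing with probability at least $1-2^{-W}$.*

Fix a dispersing $h$. Our token vocabulary consists of the addresses, a null token $\#$, and $\bot$.

> **Algorithm 1:** $\mathsf{Walk}(S,v)$
>
> 1. Set $v_1\gets v$ and $C\gets\emptyset$.
> 2. For $t=1,\dots,T$:
>    - Add to $C$ all documents of $S$ in cell $(t,v_t)$.
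>    - Unless one half of that cell has a lower content and the other an upper content, return $(\#,C)$.
>    - Let $z_t\in\{0,1\}$ be the number of the lower half, and let $b$ be its content. Set $v_{t+1}\gets h(b)$.
> 3. Return $(v_{T+1},C)$.

If the walk reaches line 3, we say that it *spells* $z=z_1\cdots z_T$. Deleting a document outside $C$ changes no visited cell. So for each $v$, the algorithm $\mathsf{Walk}(\cdot,v)$ is $(0,0)$-CCA with cost at most $k$.

**The deletion path.** Let $\mathcal D$ be the distribution on datasets that gives every half an independent, uniformly random upper content. For an address $v$ and a string $z\in\{0,1\}^T$, the *deletion path* for $(v,z)$ begins with $S_0\sim\mathcal D$ and $v_1=v$. For $t=1,\dots,T$:

- choose $s_t$ uniformly among the $d$ documents present in half $z_t$ of cell $(t,v_t)$;
- set $S_t=S_{t-1}\setminus\{s_t\}$;
- let $v_{t+1}$ be the hash of the remaining content of that half.

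On $S_T$, the walk from $v$ spells $z$ and returns $v_{T+1}$. The law of $S_0$ does not depend on $(v,z)$.

### 3.2 The propagation theorem

**Theorem 3.3.** *Let $(m,T)$ be admissible, and let $\widetilde G$ be $(\varepsilon,\delta)$-CCA with cost at most $K$. Fix $(v,z)$. Suppose that, for every outcome of the deletion path, the final token of $\widetilde G(S_T)$ is $v_{T+1}$ with probability at least $\delta+\beta$.*

*Then $P_{S_0}(s_1\in C)\ge1-\beta$ holds with probability at least $1-\beta$ over the path. Consequently, for $S_0\sim\mathcal D$ and $(y,C)\sim\widetilde G(S_0)$,*
$$\Pr\bigl[\,|C|\le L\text{ and }C\text{ meets cell }(1,v)\,\bigr]\ge 5/8. \tag{3.2}$$

The proof compares two estimates of the *overlap* of distributions $P,Q$ on an event $E$, defined by
$$\operatorname{ov}(P,Q;E)=\sum_{\omega\in E}\min\{P(\omega),Q(\omega)\}.$$
The first says that a document which often goes uncredited forces a large overlap.

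**Lemma 3.4.** *If $\widetilde G$ is $(\varepsilon,\delta)$-CCA, then for all $S$, all $s\in S$, and all events $E$,*
$$\operatorname{ov}(P_S,P_{S\setminus\{s\}};E)\ge e^{-\varepsilon}\,P_S(s\notin C)\,\bigl(P_{S\setminus\{s\}}(E)-\delta\bigr).$$

The second says that the average overlap is small on outputs that narrow the hash down to a short list.

**Lemma 3.5.** *Assign to each upper or lower set $u$ a distribution $Q_u$ on a countable set $\Omega$. Assign to each $\omega\in\Omega$ a set $V(\omega)$ of at most $L$ addresses. For a uniformly random edge $(a,b)$,*
$$\mathbb E\,\operatorname{ov}\bigl(Q_a,Q_b;\{\omega:h(b)\in V(\omega)\}\bigr)\le 2m/d.$$

### 3.3 Proving Theorem 3.3

*Proof.* For an output $\omega=(y,C)$, define sets of addresses as follows.

- For $t<T$, let $V_t(\omega)=\{u: C\text{ meets cell }(t+1,u)\}$ if $|C|\le L$, and let $V_t(\omega)=\emptyset$ otherwise.
- Let $V_T(\omega)=\{u\}$ if the final token of $y$ is an address $u$, and let $V_T(\omega)=\emptyset$ otherwise.

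Each of these sets has size at most $L$. For $t\in[T]$, define two events determined by the deletion path:
$$R_t:\ P_{S_t}\bigl(v_{t+1}\in V_t(\omega)\bigr)\ge\delta+\beta,\qquad\quad F_t:\ P_{S_{t-1}}(s_t\in C)\ge1-\beta.$$
By hypothesis, $R_T$ always holds.

**$F_{t+1}$ implies $R_t$.** Markov's inequality gives $P_S(|C|>L)\le\beta$ for every $S$. The document $s_{t+1}$ lies in cell $(t+1,v_{t+1})$. So under $F_{t+1}$, the probability in the definition of $R_t$ is at least $1-2\beta\ge\delta+\beta$.

**$R_t$ almost implies $F_t$.** Condition on the initial contents of all layers before $t$ and on $s_1,\dots,s_{t-1}$. This fixes $v_t$. Condition further on the initial contents of all remaining halves except half $z_t$ of cell $(t,v_t)$. The contents $a$ and $b$ of this half in $S_{t-1}$ and $S_t$ now form a uniformly random edge.

The two datasets agree outside this half, and that common part is fixed by the conditioning. Let $Q_u$ be the output law of $\widetilde G$ on the common part together with content $u$ in the half. Then $P_{S_{t-1}}=Q_a$, $P_{S_t}=Q_b$, and $v_{t+1}=h(b)$.

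If $R_t$ holds and $F_t$ fails, Lemma 3.4 gives
$$\operatorname{ov}\bigl(Q_a,Q_b;\{\omega:h(b)\in V_t(\omega)\}\bigr)\ge e^{-\varepsilon}\beta^2.$$
Apply Lemma 3.5 and Markov's inequality, and then average over the conditioning:
$$\Pr[R_t\text{ and not }F_t]\le\frac{2me^\varepsilon}{\beta^2d}\le\frac\beta T.$$

**Conclusion.** With probability at least $1-\beta$, none of these $T$ exceptional events occurs. In that case we obtain $R_T,F_T,R_{T-1},\dots,F_1$ in turn, which proves the first claim.

The document $s_1$ lies in cell $(1,v)$. So the probability in (3.2) is at least $(1-\beta)(1-2\beta)\ge5/8$. ∎

The threshold $1-\beta$ in $F_t$ is the same at every step. Only the fraction of exceptional paths accumulates, which is why $\delta$ may be close to $1$.

## 4 Composing a Private Router with a CCA Expert

A private router cannot react to a single deletion, but it can react to $T$ deletions. We let those deletions steer it to any one of $W$ experts. Theorem 3.3 then forces an attributor to credit documents of all $W$ experts before any deletion has occurred.

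**Theorem 4.1.** *Fix $0<\varepsilon_0\le1$. For infinitely many $n$ there are $k=O\bigl(\varepsilon_0^{-2}\log^3n\,(\log\log n)^2\bigr)$ and a crediting next-token predictor on $n$ documents such that:*

1. *On the empty prompt it is $(\varepsilon_0,0)$-DP and credits nothing.*
2. *On every other prompt it is deterministic and $(0,0)$-CCA, with cost at most $k$.*
3. *Its rollout from the empty prompt has two tokens before $\bot$.*
4. *Every attributor for the rollout has cost greater than $\beta n/k^3$.*

*Proof.* Let $r=\lceil\varepsilon_0^{-1}\ln(m/\beta)\rceil$ and $T=mr$. For large $m$ the pair $(m,T)$ is admissible, and (3.1) gives the bound on $k$.

**The predictor.** Divide the layers into $m$ consecutive groups of $r$. Let $\Delta_i(S)$ be the number of documents of $S$ in the $0$-halves of group $i$, minus the number in its $1$-halves.

On the empty prompt, output an address with independent bits, where bit $i$ is $1$ with probability
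$$\frac{1}{1+e^{-\varepsilon_0\Delta_i(S)}},$$
and credit nothing. On a prompt consisting of one address $v$, return $\mathsf{Walk}(S,v)$. On all other prompts, return $(\bot,\emptyset)$.

Deleting a document changes one $\Delta_i$ by $1$. The functions $x\mapsto\ln(1+e^{\pm x})$ are $1$-Lipschitz, so item 1 holds. Items 2 and 3 follow from §3.1.

**The rollout has no cheap attributor.** Suppose that $\widetilde G$ is an attributor of cost at most $K$. Fix an address $v$, and let $z$ repeat each bit of $v$ exactly $r$ times.

At the end of the deletion path for $(v,z)$, the value $\Delta_i(S_T)$ is $r$ if bit $i$ of $v$ is $1$, and $-r$ otherwise. The first token is therefore $v$ with probability at least $1-me^{-\varepsilon_0r}\ge1-\beta$. When it is, the second token is $v_{T+1}$.

So the final token of $\widetilde G(S_T)$ is $v_{T+1}$ with probability at least $1-\beta-\eta\ge\delta+\beta$. Theorem 3.3 gives (3.2) for every address $v$.

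Now sum (3.2) over $v$. A set of at most $L$ documents meets at most $L$ cells, so $L\ge5W/8$. This contradicts $L\le W/8$. Item 4 follows from (3.1). ∎

The large vocabulary is only a convenience. Writing both tokens in binary gives the same lower bound with $O(\log n)$ tokens. The router's bits are jointly $\varepsilon_0$-DP, and each of the expert's bits is $(0,0)$-CCA with the credit set of the walk.

## 5 Retrofitting Credit Under a Budget

The model in §4 has no cheap attributor. We now turn to models that have one. §5.1 defines the problem and §5.2 states the lower bounds. §5.3 gives the hard models, §5.4 proves the lower bounds, and §5.5 gives an upper bound.

### 5.1 Defining the problem

**Definition 5.1 ($(k,K)$-Retrofit).** The input is a deterministic one-token model $G$, promised to have a perfect attributor of cost at most $k$, together with a dataset $S$. A randomized algorithm $A$ solves the problem if, for every such $G$, the map $S\mapsto A(G,S)$ is an attributor for $G$ of cost at most $K$.

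In the *black-box* version, $A$ may sample tokens and evaluate token probabilities on any dataset. In the *white-box* version, $A$ receives a Boolean circuit computing $G$ from the indicator vector of the dataset.

### 5.2 Retrofitting is hard with either kind of access

**Theorem 5.2 (Black-box hardness).** *For admissible $(m,T)$, with $n,k,K$ as in §3.1, black-box $(k,K)$-Retrofit requires at least $2^{T-1}$ queries, where $T=\Theta(\sqrt{k/\log n})$.*

*In particular, for every $0<\gamma<1/3$ and infinitely many $n$, black-box $(n^\gamma,n^{1-\gamma})$-Retrofit requires at least $2^{n^{\gamma/10}}$ queries.*

**Theorem 5.3 (White-box hardness).** *Let $0<\gamma<1/3$. If white-box $(n^\gamma,n^{1-\gamma})$-Retrofit can be solved in randomized polynomial time, then $\mathsf{NP}=\mathsf{RP}$.*

Both proofs use models with a secret starting address $v$. Anyone can sample $S_0\sim\mathcal D$ without knowing the secret. By Theorem 3.3, the credit set on $S_0$ then gives a short list that is likely to contain $v$.

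### 5.3 Construction of the hard models

For an address $v$ and a string $z\in\{0,1\}^T$, define
$$G_{v,z}(S)=\begin{cases}\text{the token returned by }\mathsf{Walk}(S,v)&\text{if that walk spells }z,\\ \#&\text{otherwise.}\end{cases}$$
On nonempty prompts the predictor returns $\bot$.

Attaching the credit set of the walk gives a perfect attributor of cost at most $k$. On the deletion path for $(v,z)$ we have $G_{v,z}(S_T)=v_{T+1}$, and $1-\eta\ge\delta+\beta$. Hence every attributor for $G_{v,z}$ of cost at most $K$ satisfies the conclusions of Theorem 3.3.

**Remark 5.4 (Credit despite zero impact).** A dataset with output other than $\#$ has a lower half in every layer. So $G_{v,z}$ is constant on all datasets within $T-1$ insertions and deletions of $S_0$. Yet $s_1$ is uniform among $d$ documents of $S_0$, so every attributor within budget credits at least $(1-2\beta)d$ documents on average over $S_0$. The counterintuitive crediting observed by Cohen and Zhang (2026, Remark 5.6.1) therefore persists for positive $\delta$ and $\eta$.

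### 5.4 Proving Theorems 5.2 and 5.3

*Proof of Theorem 5.2.* Let $A$ solve the problem with at most $q$ queries. Draw $(v,z)$ uniformly, and independently draw $S_0\sim\mathcal D$. Compare two runs of $A$ on $S_0$ with the same coins. The real run uses $G_{v,z}$. The null run uses the model that always outputs $\#$, and is stopped with an empty credit set if it attempts more than $q$ queries.

The null run is independent of $(v,z)$. For a fixed dataset and a fixed $v$, at most one $z$ gives an output other than $\#$. So the two runs differ with probability at most $q2^{-T}$. In the null run, the event in (3.2) has probability at most $L/W\le1/8$. Thus
$$5/8\le q2^{-T}+1/8,$$
and $q\ge2^{T-1}$.

For the second statement, take $T=\lceil W^{\gamma/7}\rceil$. Then $k=W^{2\gamma/7+o(1)}$ and $n=W^{1+2\gamma/7+o(1)}$. For large $m$ we get $k^3\le\beta n^\gamma$ and $T-1\ge n^{\gamma/10}$. Hence $k\le n^\gamma$, and $K\ge n^{1-\gamma}$ by (3.1). ∎

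**Remark 5.5 (Approximating the credit probabilities).** Cohen and Zhang also allow a sampler that need not be CCA, but matches each credit probability of a valid solution to within a constant $\alpha<1/2$. Such a sampler needs $\Omega(2^T/\log n)$ queries.

To see this, choose $\beta\le(1/2-\alpha)/2$. The valid solution credits at most $L$ documents with probability above $\beta$. The sampler credits each of the others with probability at most $1/2-\beta$. On a $1-\beta$ fraction of paths, it credits $s_1$ with probability at least $1/2+\beta$. A majority vote for each document over $O(\log n)$ runs therefore gives a set satisfying (3.2), which is all that the proof above uses.

For Theorem 5.3 we use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one, then $\mathsf{NP}=\mathsf{RP}$.

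*Proof of Theorem 5.3.* Let $A$ be the assumed algorithm. Let $\varphi$ be a formula on $T$ variables with a unique satisfying assignment $z^*$. We may assume that $T$ is large.

Let $W$ be the least power of two that is at least $T^{7/\gamma}$. Then $(m,T)$ is admissible, $n$ is polynomial in $T$, and $k=O(T^2\log T)$. Since $k^3\le\beta T^7\le\beta n^\gamma$, we have $k\le n^\gamma$ and $K\ge n^{1-\gamma}$.

Identify subsets of $[2d-1]$ with elements of $\mathbb F_{2^{2d-1}}$. Let $h$ output the first $m$ bits of a uniformly random polynomial of degree less than $3W$. This map has a polynomial-size circuit. By Lemma 3.2 it is dispersing except with probability $2^{-W}$, and we assume that it is.

We build lists $\Lambda_0,\dots,\Lambda_T$. The list $\Lambda_i$ has at most $W/2$ strings of length $i$, and with high probability it contains a prefix of $z^*$. The list $\Lambda_0$ consists of the empty string.

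**Building a model.** Extend each string of $\Lambda_i$ by one bit in both ways. Assign distinct addresses to the resulting strings, of which there are at most $W$.

Construct a circuit that, on input $S$, runs the walk from every address. It looks for the first address $v$ whose walk spells a satisfying assignment of $\varphi$ that begins with the string assigned to $v$. It outputs the token returned by that walk, or $\#$ if there is no such address. This circuit can be built in polynomial time without knowing $z^*$.

Suppose that $\Lambda_i$ contains a prefix of $z^*$, and let $v^*$ be the address assigned to the next prefix. Since $z^*$ is unique, the circuit computes exactly $G_{v^*,z^*}$. It therefore meets the promise, and $A$ satisfies (3.2) with $v=v^*$.

**Pruning the list.** Run $A$ with this circuit on $N$ independent samples from $\mathcal D$. A run with $|C|\le L$ votes for each address $u$ such that $C$ meets cell $(1,u)$. Other runs cast no votes. Let $\Lambda_{i+1}$ consist of the extended strings whose addresses get at least $N/2$ votes.

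There are at most $NL$ votes in total, so $|\Lambda_{i+1}|\le2L\le W/2$. Each run votes for $v^*$ with probability at least $5/8$. By Hoeffding's inequality, the correct prefix is lost with probability at most $e^{-N/32}$.

With $N=\lceil32\ln(10T)\rceil$, the list $\Lambda_T$ contains $z^*$ with probability at least $9/10-2^{-W}$. We find it by evaluating $\varphi$ on each member. ∎

### 5.5 An upper bound

**Theorem 5.6.** *Let $G$ be a deterministic model on $n\ge2$ documents that has an $(\varepsilon',0,0)$-attributor of cost at most $k$, for some finite $\varepsilon'$ and integer $k\ge1$. Given $k$, a deterministic algorithm implements a perfect attributor of cost $O(k^2\log n)$ while evaluating $G$ only on datasets of size at most $2k$.*

*If $\mathsf P=\mathsf{NP}$, a perfect attributor of this cost can be implemented in polynomial time from a circuit for $G$.*

The proof is in Appendix B. Thus, in the regime of Theorem 5.2 with a budget of at least a constant times $k^2\log n$, the logarithm of the query complexity is between $\Omega(\sqrt{k/\log n})$ and $O(k\log n)$. Also, an unconditional version of Theorem 5.3 would prove $\mathsf P\ne\mathsf{NP}$.

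## 6 Discussion and Open Questions

**Routers with no privacy loss.** In Theorem 4.1 the expert's cost grows as $\varepsilon_0$ shrinks, because the deletion path must be long enough to steer the router. The argument says nothing about $\varepsilon_0=0$.

*Question:* If each of $\ell$ tokens is $(0,0)$-CCA with cost $k$, does the rollout have an attributor of cost $\operatorname{poly}(k,\ell,\log n)$ for all constants $\varepsilon,\delta>0$?

**The exponent of retrofitting.** The square root in Theorem 5.2 arises because each of the $T$ cells needs about $T\log n$ documents to keep exceptional paths rare.

*Question:* Does retrofitting require $2^{\Omega(k)}$ queries for constant $\delta$ and $k=n^\gamma$?

**Stability of the credit set.** Propagation relies on CCA constraining the pair $(y,C)$. Suppose that only $y$ were constrained. A deterministic model could then be retrofitted with $n+1$ queries, by crediting the documents whose deletion changes the output. Under the promise of Definition 5.1 there are at most $k$ of these. So the hardness in §5 comes from requiring the citations themselves to be stable.

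*Question:* Is there a meaningful stability requirement on credit sets that permits efficient retrofitting?

## A Deferred proofs from Section 3

### A.1 Proof of Lemma 3.2

If $h$ is not dispersing, it maps some connected family of exactly $3W$ lower sets into a set $V$ of at most $L$ addresses.

The sibling graph has at most $2^{2d}$ vertices and degree at most $d^2$. A connected family of size $3W$ is specified by a root, the shape of an ordered spanning tree, and a choice of neighbor for each tree edge. There are at most $4^{3W}$ shapes, and hence at most $2^{2d}(4d^2)^{3W}$ families.

There are at most $2^W$ choices of $V$. A fixed family maps into a fixed $V$ with probability at most $(L/W)^{3W}=(8d^2)^{-3W}$. Since $2d\le W$, the failure probability is at most
$$2^{2d}\cdot2^W\cdot2^{-3W}\le2^{-W}.\qquad∎$$

### A.2 Proof of Lemma 3.4

Write $P=P_S$, $Q=P_{S\setminus\{s\}}$, and $p=P(s\notin C)$. We may assume that $p>0$. Split $E$ into $E_1=\{\omega\in E:P(\omega)<Q(\omega)\}$ and $E_2=E\setminus E_1$. By CCA,
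$$Q(E_1)\le e^\varepsilon P(E_1\mid s\notin C)+\delta\le\frac{e^\varepsilon}{p}P(E_1)+\delta.$$
Since $e^\varepsilon/p\ge1$,
$$Q(E)-\delta\le\frac{e^\varepsilon}{p}\bigl(P(E_1)+Q(E_2)\bigr)=\frac{e^\varepsilon}{p}\operatorname{ov}(P,Q;E).\qquad∎$$

### A.3 Proof of Lemma 3.5

We use the edge-isoperimetric inequality (Harper, 1964; Hart, 1976): a nonempty set $U$ of hypercube vertices spans at most $\frac12|U|\log|U|$ edges.

Fix $\omega\in\Omega$ and $\theta>0$. Let $H_{\omega,\theta}$ be the graph formed by the edges $(a,b)$ with
$$h(b)\in V(\omega),\qquad Q_a(\omega)>\theta,\qquad Q_b(\omega)>\theta.$$
In each component, the lower sets are sibling-connected and hash into $V(\omega)$. Since $h$ is dispersing, there are fewer than $3W$ of them. Each has $d$ upper neighbors, so the component has at most $3W(d+1)\le W^2$ vertices.

By the isoperimetric inequality, each component has at most $m$ times as many edges as vertices. Thus
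$$|E(H_{\omega,\theta})|\le m\,\bigl|\{u:Q_u(\omega)>\theta\}\bigr|.$$
Integrate over $\theta$ and sum over $\omega$. Writing $N=\binom{2d-1}{d}=\binom{2d-1}{d-1}$, we obtain
$$\sum_{(a,b)}\ \sum_{\omega:\,h(b)\in V(\omega)}\min\{Q_a(\omega),Q_b(\omega)\}\ \le\ m\sum_u\sum_\omega Q_u(\omega)=2mN.$$
There are $dN$ edges, so dividing by $dN$ proves the lemma. ∎

## B Deferred proof from Section 5

*Proof of Theorem 5.6.* Fix the prompt. Call $B\subseteq S$ a *certificate* for $S$ if $|B|\le k$ and $G(S')=G(S)$ whenever $B\subseteq S'\subseteq S$.

**Certificates exist.** On $S$, the promised attributor gives positive probability to some pair $(G(S),B)$ with $|B|\le k$. Its CCA guarantee has no additive term, so this pair still has positive probability after a document outside $B$ is deleted. By induction, it has positive probability on every $S'$ between $B$ and $S$. The attributor's text is exact, so $G(S')=G(S)$.

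**Refutations.** Say that $B$ *refutes* $B'$ if $G(B\cup B')\ne G(B')$. A subset of $S$ never refutes a certificate for $S$.

A *conflict* in a family $\mathcal B$ is an unordered pair $B,B'\in\mathcal B$ with $G(B)\ne G(B')$. In every conflict, at least one member refutes the other. Let $\Phi(\mathcal B)$ be the number of conflicts. Say that $B$ *hits* a conflict if it refutes one of its members.

*Claim.* If $\Phi(\mathcal B)>0$, then some $B\in\mathcal B$ hits at least $\Phi(\mathcal B)/4$ conflicts of $\mathcal B$.

To prove this, color the values of $G$ with two colors at random. Some coloring splits $\mathcal B$ into $\mathcal B_0$ and $\mathcal B_1$ with $|\mathcal B_0||\mathcal B_1|\ge\Phi(\mathcal B)/2$. Every cross pair is a conflict. Without loss of generality, the member of $\mathcal B_0$ refutes the other in at least half of these pairs. Then some $B\in\mathcal B_0$ refutes at least half of $\mathcal B_1$. It hits at least $|\mathcal B_0||\mathcal B_1|/2$ conflicts, as claimed.

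**The algorithm.** Start with $C=\emptyset$, and let $\mathcal B$ be the family of all subsets of the universe of size at most $k$. While $\Phi(\mathcal B)>0$, perform the following round.

Let $g(B)$ be the fraction of the conflicts of $\mathcal B$ that $B$ hits. Choose an estimate $\hat g$ with $|\hat g-g|\le0.02$ on $\mathcal B$, by a deterministic rule that depends only on $G$ and the earlier rounds. Call $B\in\mathcal B$ *strong* if $\hat g(B)\ge0.1$.

- If $S$ contains a strong set, take the lexicographically first one. Add its documents to $C$, and remove from $\mathcal B$ every set that it refutes.
- Otherwise, remove all strong sets from $\mathcal B$.

Neither step removes a certificate for $S$. So at termination $\mathcal B$ is nonempty and all of its members have value $G(S)$. Output this common value together with $C$.

**Cost.** A round of the first kind multiplies $\Phi$ by at most $0.92$. After a round of the second kind, each member of the remaining family $\mathcal B'$ hits at most $0.12\,\Phi(\mathcal B)$ conflicts. Applying the claim to $\mathcal B'$ gives $\Phi(\mathcal B')\le0.48\,\Phi(\mathcal B)$.

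Initially $\Phi\le(n+1)^{2k}$, so there are $O(k\log n)$ rounds. Each adds at most $k$ documents to $C$.

**CCA.** Deleting a document outside $C$ removes no selected set from $S$ and creates no new subset of $S$. By induction, every round is unchanged, and hence so is the output. The algorithm is therefore a perfect attributor. With $\hat g=g$, it evaluates $G$ only on sets of size at most $2k$.

**Running time if $\mathsf P=\mathsf{NP}$.** Represent $\mathcal B$ by a membership circuit. We take $\hat g(B)$ to be the fraction of conflicts that $B$ hits in a list of $O(k\log n)$ conflicts. By Hoeffding's inequality and a union bound over $B$, some such list gives $|\hat g-g|\le0.005$ on $\mathcal B$.

Stockmeyer (1985) showed that the number of accepting inputs of a circuit can be approximated to any fixed relative error in deterministic polynomial time with a $\Sigma_2^p$ oracle. If $\mathsf P=\mathsf{NP}$, we can therefore compute in polynomial time a function $g'$ with $|g'-g|\le0.005$.

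Choose the first list of conflicts for which $|\hat g-g'|\le0.01$ on $\mathcal B$. Such a list exists, and it gives $|\hat g-g|\le0.015$. The condition is a $\mathsf{coNP}$ predicate, so the list can be found in polynomial time.

Testing for a conflict, finding the first strong subset of $S$, and finding a member of the final family all reduce to $\mathsf{NP}$ queries. Each round adds one test to the membership circuit, with either the selected set or the list hard-wired. The size of this test is bounded by a fixed polynomial, so the whole algorithm runs in polynomial time. ∎
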